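# On the Solution Region for Preemptive Open Shops with Rank-One Processing Times

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study open shops with preemption at arbitrary moments and without release dates, in which job $J_i$ needs time $a_ib_k$ on machine $M_k$, where $a_i>0$ and $b_1\ge\dots\ge b_m>0$. We prove that given deadlines can be met if and only if, for every $r\le m$, they can be met on $r$ identical parallel machines by preemptable jobs of lengths $a_i(b_1+\dots+b_r)$. For nondecreasing objective functions this extends the equivalence theorem of Bräsel and Shakhlevich from unit processing times to all positive matrices of rank one. As a consequence, the optimal maximum lateness for $n$ jobs can be computed in $O(mn\log n)$ operations. If the jobs are identical, the completion times minimizing the total weighted completion time can be computed in $O(nm+n\log n)$ operations. Examples show that the equivalence can fail for rank two, and for jobs with both release dates and deadlines.

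**Keywords:** open-shop problem, parallel-machine problem, preemption, deadlines, scheduling polyhedron.

## 1 Introduction

Jobs $J_1,\dots,J_n$, all available at time $0$, are to be processed in one of two systems. In an open shop, job $J_i$ must spend time $p_{ik}$ on each machine $M_k$, $1\le k\le m$, in any order. In a parallel-machine system the machines are identical, and only the total processing time $p_i$ of each job is prescribed. In both systems a machine handles at most one job at a time, a job occupies at most one machine at a time, and processing may be interrupted at any moment. The objective $F(C_1,\dots,C_n)$ is a nondecreasing function of the completion times. In three-field notation the two problems are $O\mid pmtn\mid F$ and $P\mid pmtn\mid F$.

Bräsel and Shakhlevich [3, Theorem 3] proved that the open shop with $p_{ik}=1$ is equivalent to the problem with $m$ parallel machines and $p_i=m$. For preemptions at integer times this is due to Brucker et al. [4]. The proof in [3] cuts each state of a parallel-machine schedule into $m$ equal parts and rotates the jobs through the machines. This splitting rule works whenever all operations of a job have the same length, but it cannot distribute a job unequally among the machines.

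Here both the jobs and the machines may differ. We assume that the matrix of processing times is positive and has rank one, so that after renumbering the machines

$$p_{ik}=a_ib_k,\qquad a_i>0,\qquad b_1\ge b_2\ge\dots\ge b_m>0. \tag{1}$$

Thus $a_i$ is the size of a job and $1/b_k$ is the speed of a machine. We call this open-shop problem *Problem B*. Put $u_0=0$ and $u_r=b_1+\dots+b_r$. For $1\le r\le m$, *Problem $A_r$* is the problem with $r$ identical parallel machines and processing times $p_i=a_iu_r$.

By the *solution region* $\mathcal R$ of a problem we mean the set of vectors $d=(d_1,\dots,d_n)$ for which some schedule has $C_i\le d_i$ for all $i$. In [3] this term refers to the dense schedules themselves. Since $F$ is nondecreasing, minimizing it over all schedules is the same as minimizing it over $\mathcal R$. Our main result is that, under assumption (1),

$$\mathcal R(B)=\mathcal R(A_1)\cap\mathcal R(A_2)\cap\dots\cap\mathcal R(A_m).$$

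Moreover, it is enough to intersect over the set

$$I=\{m\}\cup\{r<m \mid b_r>b_{r+1}\}.$$

For unit processing times $I=\{m\}$, and the identity says that the two problems of [3] have the same solution region.

If all $b_k$ are equal, the identity follows from the splitting rule. For two machines, deadline feasibility was settled for arbitrary processing times by Lawler et al. [12]. The new case is therefore $m\ge3$ with unequal $b_k$. To our knowledge, the only general feasibility test available for it has been linear programming [5, 11].

Section 2 gives the descriptions of the solution regions from which we start. Section 3 proves the equivalence and shows its limits. Section 4 treats maximum lateness and symmetric objective functions, and Section 5 treats identical jobs. Section 6 compares the result with earlier work.

## 2 The Description of the Solution Region

Throughout, $d$ is a vector with positive entries and $x^+=\max\{x,0\}$.

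### 2.1 The Solution Region of Problem $A_r$

For $S\subseteq\{1,\dots,n\}$ let $T_r(d,S)$ be the sum of the $r$ largest of the numbers $d_i$, $i\in S$, or the sum of all of them if $|S|<r$. We consider the inequalities

$$u_r\sum_{i\in S}a_i\le T_r(d,S) \tag{2}$$

and

$$G_r(t):=\sum_{i=1}^n\bigl(a_iu_r-(d_i-t)^+\bigr)^+\le rt. \tag{3}$$

The quantity $G_r(t)$ is the work that has to be done before time $t$ in Problem $A_r$.

**Lemma 1** *If $d\in\mathcal R(A_r)$, then (2) holds for all $S$. If (2) holds for all $S$, then (3) holds for all $t\ge0$.*

**Proof:** At time $t$, at most $\min\{r,|\{i\in S\mid d_i>t\}|\}$ jobs of $S$ are being processed. The integral of this function over $t\ge 0$ is $T_r(d,S)$, which gives (2).

For the second statement take $S=\{i\mid a_iu_r>(d_i-t)^+\}$ in (2) and use $T_r(d,S)\le rt+\sum_{i\in S}(d_i-t)^+$. ■

Conversely, (3) for all $t\ge 0$ implies $d\in\mathcal R(A_r)$, by a classical result of Horn [10]. We use this converse only in the example below.

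### 2.2 The Solution Region of Problem B

Let $t_1<\dots<t_{\bar l}$ be the distinct deadlines. Put $t_0=0$ and $h_l=t_l-t_{l-1}$. Write $\tau_{ikl}$ for the time that $J_i$ spends on $M_k$ during $[t_{l-1},t_l]$. Then $d\in\mathcal R(B)$ if and only if the system

$$\sum_l\tau_{ikl}=p_{ik},\qquad \sum_k\tau_{ikl}\le h_l,\qquad \sum_i\tau_{ikl}\le h_l,\qquad \tau_{ikl}\ge0,\qquad \tau_{ikl}=0\ \text{ if } t_l>d_i \tag{4}$$

has a solution [5, 11]. Necessity is clear. For sufficiency one applies in each interval the theorem of Gonzalez and Sahni [9]: if all job lengths and machine loads of an open shop are at most $h$, then a preemptive schedule of length at most $h$ exists and can be found in polynomial time.

We rewrite (4) so that machines and time play the same role for a single job. Suppose that $a_iu_m\le d_i$ for all $i$. Extend the sequence $u_0<\dots<u_m$ by listing, as $u_{m+1}<\dots<u_{\bar k}$, the distinct values $d_i/a_i$ that exceed $u_m$. Put $w_k=u_k-u_{k-1}$, so that $w_k=b_k$ for $k\le m$.

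A *cell* is a pair $(k,l)$ with $1\le k\le\bar k$ and $1\le l\le\bar l$. It lies in *column* $k$ and *row* $l$. The first $m$ columns stand for the machines, and the others stand for waiting. Cells are ordered componentwise.

For job $J_i$ define $k_i\ge m$ and $l_i$ by $a_iu_{k_i}=t_{l_i}=d_i$. The cells $(k,l)\le(k_i,l_i)$ form the *box* of the job. A *plan* of $J_i$ is a nonnegative array $x=(x_{kl})$ that vanishes outside the box and satisfies

$$\sum_kw_kx_{kl}=1\quad(l\le l_i),\qquad \sum_lh_lx_{kl}=a_i\quad(k\le k_i). \tag{5}$$

The *mass* of a cell is $w_kh_lx_{kl}$.

**Lemma 2** *If the jobs have plans $x^1,\dots,x^n$ with*

$$\sum_{i=1}^n x^i_{kl}\le 1/b_k\qquad\text{for all }k\le m\text{ and all }l, \tag{6}$$

*then $d\in\mathcal R(B)$.*

**Proof:** The numbers $\tau_{ikl}=b_kh_lx^i_{kl}$, $k\le m$, satisfy (4). ■

### 2.3 An example

Let $n=4$, $a_i=1$ for all $i$, and $b=(4,3,1)$. The following schedule has completion times $(8,8,13,16)$.

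| Machine | Jobs and intervals |
|---|---|
| $M_1$ | $J_1\,[0,4]$, $J_2\,[4,8]$, $J_3\,[8,12]$, $J_4\,[12,16]$ |
| $M_2$ | $J_2\,[0,3]$, $J_3\,[3,4]$, $J_1\,[4,7]$, $J_3\,[7,8]$, $J_4\,[8,11]$, $J_3\,[12,13]$ |
| $M_3$ | $J_3\,[0,1]$, $J_4\,[1,2]$, $J_2\,[3,4]$, $J_1\,[7,8]$ |

The vectors $(8,8,13,15)$, $(8,8,12,16)$ and $(7,8,13,16)$ violate (2) only for $r=1$, only for $r=2$ and only for $r=3$, respectively. So none of the three parallel-machine problems can be omitted from the description of $\mathcal R(B)$.

## 3 The equivalence of Problem B and the Problems $A_r$

For arrays on the cells we use the inner product

$$\langle x,z\rangle=\sum_{k,l}w_kh_lx_{kl}z_{kl}.$$

Let $Q_{kl}$ denote the set of cells $(k',l')\le(k,l)$, and also its indicator array. Extending arrays by zero to $k=\bar k+1$ and $l=\bar l+1$, put

$$\Delta x_{kl}=x_{kl}-x_{k+1,l}-x_{k,l+1}+x_{k+1,l+1}.$$

Every array then has the telescoping expansion

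$$x=\sum_{k,l}\Delta x_{kl}\,Q_{kl}. \tag{7}$$

The next lemma is the main step. It gives a plan that has the least possible mass in each of some prescribed rectangles, while all the other rectangles have nonnegative coefficients in (7).

**Lemma 3** *Let $\Pi$ be any set of cells in the first $m$ columns. Every job $J_i$ has a plan $x$ such that*

*a) $\langle x,Q_{kl}\rangle=\bigl(a_iu_k-(d_i-t_l)^+\bigr)^+$ for all $(k,l)\in\Pi$;*

*b) $\Delta x_{kl}\ge0$ for all $(k,l)\notin\Pi$.*

**Proof:** Multiplying all $u_k$ and $w_k$ by $a_i$ and dividing $x$ by $a_i$ changes neither the masses nor the signs of $\Delta x$. We may therefore assume $a_i=1$. Then $u_{k_i}=t_{l_i}=d_i$, and both right-hand sides in (5) equal $1$.

**1. Choice of the plan.** If $l\ge l_i$, the equation in a) holds for every plan. Let $(k,l)\in\Pi$ with $l<l_i$, and let $U_{kl}$ be the set of cells $(k',l')$ of the box with $k'>k$ and $l'>l$. By (5), every plan satisfies

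$$\operatorname{mass}(Q_{kl})-\operatorname{mass}(U_{kl})=u_k+t_l-d_i.$$

We *forbid* the set $Q_{kl}$ if $u_k+t_l\le d_i$, and the set $U_{kl}$ otherwise. Let $W$ be the set of cells of the box that lie in no forbidden set. Every plan that vanishes outside $W$ satisfies a).

Such a plan exists. Give each cell $(k,l)$ of the box a mass equal to the length of

$$[u_{k-1},u_k]\cap[d_i-t_l,\,d_i-t_{l-1}].$$

Column $k$ then has mass $w_k$, row $l$ has mass $h_l$, and the forbidden sets have mass zero.

Within the box, the sets $Q_{kl}$ are closed downwards and the sets $U_{kl}$ are closed upwards. Hence:

(∗) *Every cell lying between two cells of $W$ in the componentwise order belongs to $W$.*

Among the plans vanishing outside $W$, let $x$ minimize $\langle x,x\rangle$. The constraints are linear, so the Karush–Kuhn–Tucker conditions give numbers $f_k$ and $g_l$ with

$$x_{kl}=(f_k+g_l)^+\qquad\text{for }(k,l)\in W. \tag{8}$$

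We show that this plan satisfies b).

**2. The zero entries.** We claim that every cell $(k,l)$ of the box with $x_{kl}=0$ is of one of two types:

- *lower type:* $x_{k'l}=0$ for all $k'\le k$, and $x_{kl'}=0$ for all $l'\le l$;
- *upper type:* $x_{k'l}=0$ for all $k'\ge k$, and $x_{kl'}=0$ for all $l'\ge l$.

This is clear for a cell of a forbidden set. So let $(k,l)\in W$, in which case $f_k+g_l\le0$. Put

$$\xi^-=\sum_{k'<k}w_{k'}x_{k'l},\quad \xi^+=\sum_{k'>k}w_{k'}x_{k'l},\quad \eta^-=\sum_{l'<l}h_{l'}x_{kl'},\quad \eta^+=\sum_{l'>l}h_{l'}x_{kl'}.$$

By (5), $\xi^-+\xi^+=\eta^-+\eta^+=1$.

Suppose that $\xi^->0$ and $\eta^+>0$. Then the sets $X=\{k'<k\mid x_{k'l}>0\}$ and $Y=\{l'>l\mid x_{kl'}>0\}$ are nonempty. For $k'\in X$ and $l'\in Y$ we have $(k',l)\le(k',l')\le(k,l')$, so $(k',l')\in W$ by (∗). By (8),

$$x_{k'l'}\ge f_{k'}+g_{l'}=x_{k'l}+x_{kl'}-(f_k+g_l)\ge x_{k'l}+x_{kl'}.$$

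Write $w(X)=\sum_{k'\in X}w_{k'}$ and $h(Y)=\sum_{l'\in Y}h_{l'}$. Summing with the weights $w_{k'}h_{l'}$, we obtain

$$\operatorname{mass}(X\times Y)\ge h(Y)\,\xi^-+w(X)\,\eta^+\ge(\xi^-+\eta^+)\min\{w(X),h(Y)\}.$$

The columns in $X$ have total mass $w(X)$, and a positive part of it lies in row $l\notin Y$. Thus $\operatorname{mass}(X\times Y)<w(X)$, and likewise $\operatorname{mass}(X\times Y)<h(Y)$. It follows that $\xi^-+\eta^+<1$.

If one of $\xi^-$ and $\eta^+$ is zero, then $\xi^-+\eta^+\le1$ trivially. Exchanging rows and columns gives $\xi^++\eta^-\le1$ as well. The four numbers add up to $2$, so $\xi^-+\eta^+=1$, and therefore one of $\xi^-$ and $\eta^+$ is zero.

If $\xi^-=0$, then $\eta^+=1$ and $\eta^-=0$, which is the lower type. If $\eta^+=0$, then $\xi^-=1$ and $\xi^+=0$, which is the upper type.

**3. The sign of $\Delta x$.** Let $(k,l)\notin\Pi$. If $x_{k+1,l}=x_{k,l+1}=0$, then $\Delta x_{kl}\ge0$.

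Suppose that both of these entries are positive, so that both cells lie in $W$. A forbidden set that avoids them but contains $(k,l)$ or $(k+1,l+1)$ must be $Q_{kl}$ or $U_{kl}$, forbidden on account of the cell $(k,l)$. Since $(k,l)\notin\Pi$, all four cells lie in $W$. By (8),

$$\Delta x_{kl}\ge(f_k+g_l)-(f_{k+1}+g_l)-(f_k+g_{l+1})+(f_{k+1}+g_{l+1})=0.$$

It remains to treat the case in which exactly one of the two entries is positive. Statements (5), (∗), (8) and Part 2 are symmetric in rows and columns, so we may assume $x_{k,l+1}>0=x_{k+1,l}$. There are two possibilities.

*Either $k=k_i$, or $(k+1,l)$ is of upper type.* Then every $k'$ with $x_{k'l}>0$ satisfies $k'\le k$, and at least one such $k'$ exists. For each of them the cells $(k',l+1)$ and $(k,l)$ lie between $(k',l)$ and $(k,l+1)$, hence in $W$. If $g_{l+1}>g_l$, then $x_{k',l+1}>x_{k'l}$ for all these $k'$, which contradicts (5) for rows $l$ and $l+1$. So $g_l\ge g_{l+1}$. Consequently $x_{kl}\ge x_{k,l+1}$, and $\Delta x_{kl}\ge0$.

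*The cell $(k+1,l)$ lies in the box and is of lower type.* Then every $l'$ with $x_{k+1,l'}>0$ satisfies $l'\ge l+1$, and at least one such $l'$ exists. For each of them the cells $(k,l')$ and $(k+1,l+1)$ lie between $(k,l+1)$ and $(k+1,l')$, hence in $W$. If $f_k>f_{k+1}$, then $x_{kl'}>x_{k+1,l'}$ for all these $l'$, which contradicts (5) for columns $k$ and $k+1$. So $f_{k+1}\ge f_k$. Consequently $x_{k+1,l+1}\ge x_{k,l+1}$, and again $\Delta x_{kl}\ge0$. ■

We can now prove the main theorem.

**Theorem 1** *Let the processing times satisfy (1), and let $d$ be a vector of positive deadlines. The following statements are equivalent:*

*i) $d\in\mathcal R(B)$;*

*ii) $d\in\mathcal R(A_r)$ for all $r\in I$;*

*iii) inequality (2) holds for all $r\in I$ and all $S$;*

*iv) inequality (3) holds for all $r\in I$ and all $t\in\{0,d_1,\dots,d_n\}$.*

*In ii)–iv) the set $I$ may be replaced by $\{1,\dots,m\}$.*

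**Proof:** Deleting the operations on $M_{r+1},\dots,M_m$ from a schedule of Problem B leaves a schedule of Problem $A_r$. So i) implies ii), and Lemma 1 gives ii) ⇒ iii) ⇒ iv). This holds for either range of $r$.

Assume iv) for $r\in I$. Between consecutive elements of $I\cup\{0\}$ the number $u_r$ is an affine function of $r$. Hence $G_r(t)-rt$ is convex in $r$ on each such interval, and it vanishes at $r=0$. It follows that (3) holds for all $r\le m$ and all $t\in\{0,d_1,\dots,d_n\}$. Taking $r=m$ and $t=0$ gives $a_iu_m\le d_i$ for all $i$, so the construction of Section 2.2 applies. By Lemma 2 it suffices to find plans satisfying (6). Suppose that there are none.

**1. Separation.** Put $\rho_{kl}=1/b_k$ for $k\le m$ and $\rho_{kl}=0$ for $k>m$. The sums $x^1+\dots+x^n$ of plans form a nonempty compact convex set. It is disjoint from the closed convex set $\{z\mid z_{kl}\le\rho_{kl}\text{ for }k\le m\}$. Strict separation gives an array $y\ge0$, vanishing for $k>m$, such that

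$$\sum_{i=1}^n\langle y,x^i\rangle>\langle y,\rho\rangle\qquad\text{for all plans }x^1,\dots,x^n. \tag{9}$$

**2. Projection.** Among the arrays of the form

$$\hat y=\sum_{k\le m}\sum_l\pi_{kl}Q_{kl},\qquad \pi_{kl}\ge0,$$

choose the one nearest to $y$ in the norm of our inner product. Put $e=\hat y-y$ and $\Pi=\{(k,l)\mid\pi_{kl}>0\}$.

The optimality conditions say that $\langle e,Q_{kl}\rangle\ge0$ for $k\le m$, with equality for $(k,l)\in\Pi$. Since $e$ vanishes in the columns beyond $m$, we also have $\langle e,Q_{kl}\rangle=\langle e,Q_{ml}\rangle\ge0$ for $k>m$. By (7), every array $z$ therefore satisfies

$$\langle e,z\rangle=\sum_{(k,l)\notin\Pi}\Delta z_{kl}\,\langle e,Q_{kl}\rangle, \tag{10}$$

where all the factors $\langle e,Q_{kl}\rangle$ are nonnegative.

**3. The jobs.** For each job take the plan $x^i$ that Lemma 3 gives for this set $\Pi$. By b) and (10), $\langle e,x^i\rangle\ge0$. Using a), inequality (3) and the identity $\langle Q_{kl},\rho\rangle=kt_l$ for $k\le m$, we get

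$$\sum_i\langle y,x^i\rangle\le\sum_i\langle\hat y,x^i\rangle=\sum_{(k,l)\in\Pi}\pi_{kl}\,G_k(t_l)\le\sum_{(k,l)\in\Pi}\pi_{kl}\,kt_l=\langle\hat y,\rho\rangle. \tag{11}$$

**4. The machines.** Let $D$ be the union of the sets $Q_{kl}$ with $(k,l)\in\Pi$. Let $\bar\rho$ equal $\rho$ on $D$ and zero elsewhere. We check that $\Delta\bar\rho_{kl}\le0$ for $(k,l)\notin\Pi$.

Outside $D$ this number is zero. If $(k,l)\in D\setminus\Pi$, then at least one of the cells $(k,l+1)$ and $(k+1,l)$ lies in $D$.

- If $(k,l+1)\in D$, then $\Delta\bar\rho_{kl}=\bar\rho_{k+1,l+1}-\bar\rho_{k+1,l}\le0$, because $D$ is closed downwards.
- Otherwise $(k+1,l)\in D$, so $k+1\le m$, and $\Delta\bar\rho_{kl}=1/b_k-1/b_{k+1}\le0$ by (1).

Now (10) gives $\langle e,\bar\rho\rangle\le0$. Since $\hat y$ vanishes outside $D$ and $y\ge0$,

$$\langle\hat y,\rho\rangle=\langle\hat y,\bar\rho\rangle\le\langle y,\bar\rho\rangle\le\langle y,\rho\rangle.$$

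Together with (11) this contradicts (9). ■

For rational data the theorem also yields a polynomial transformation of schedules. Given schedules $s_r$ of the Problems $A_r$, $r\in I$, put $d_i=\max_{r\in I} C_i(s_r)$. Then (4) is solvable, and any solution gives an open-shop schedule $s$ with $C_i(s)\le d_i$ for all $i$. Unlike the splitting rule, this transformation uses linear programming, and it may finish a job before $d_i$.

Once the order of $d_1,\dots,d_n$ is fixed, the inequalities (2) are linear. Thus each of the $n!$ classes of completion orders considered in [3] is described by an explicit polyhedron in $n$ variables.

The next two examples show that the assumptions of Theorem 1 cannot simply be dropped.

*Rank two.* Let $m=3$ and take the following jobs.

| Jobs | Processing times | Deadline |
|---|---|---|
| $J_1,J_2$ | $(1,1,1)$ | $3$ |
| $J_3,J_4$ | $(1,0,0)$ | $4$ |
| $J_5$ | $(2,2,2)$ | $6$ |

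With the lengths $p_{i1}+\dots+p_{ir}$, all deadlines are met on $r$ parallel machines by the following sequences:

- $r=1$: $(J_1,J_2,J_3,J_4,J_5)$;
- $r=2$: $(J_1,J_5)$ and $(J_2,J_3,J_4)$;
- $r=3$: $(J_1,J_3)$, $(J_2,J_4)$ and $(J_5)$.

Any other choice of $r$ machines gives lengths that are no larger. In the open shop, however, $J_1$, $J_2$ and $J_5$ can never wait, so they occupy all three machines during $[0,3]$. Then $J_3$ and $J_4$ cannot both be processed on $M_1$ by time $4$.

*Release dates together with deadlines.* Let $b=(2,1)$ and $a=(1,1,1,3)$, with time windows $[0,4]$, $[0,4]$, $[3,6]$ and $[3,12]$. The sequence $(J_1,J_2,J_3,J_4)$ is feasible for Problem $A_1$. The sequences $(J_1,J_3)$ and $(J_2,J_4)$ are feasible for Problem $A_2$. In the open shop, $J_1$ and $J_2$ fill $M_1$ during $[0,4]$. Neither $J_3$ nor $J_4$ can wait, so both would need $M_2$ throughout $[3,4]$.

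## 4 On maximum lateness and symmetric objective functions

Let $\delta_1,\dots,\delta_n$ be arbitrary due dates, and let $L_{\max}=\max_i(C_i-\delta_i)$.

**Theorem 2** *The optimal value of $L_{\max}$ in Problem B is the largest of the optimal values in the Problems $A_r$, $r\in I$. It equals*

$$\max\left\{\max_i\,(a_iu_m-\delta_i),\ \ \max_{r\in I}\max_j\Bigl(\frac1r\sum_{i=1}^n\bigl(a_iu_r-(\delta_i-\delta_j)^+\bigr)^+-\delta_j\Bigr)\right\}$$

*and can be computed with $O(m+|I|\,n\log n)$ arithmetic operations and comparisons.*

**Proof:** The value $L_{\max}\le\lambda$ is attainable exactly when the vector with entries $d_i=\delta_i+\lambda$ lies in the solution region. Statement ii) of Theorem 1 gives the first assertion. Solving the inequalities in iv) for $\lambda$ gives the formula.

For fixed $r$, the sum in the formula is the value at $t=\delta_j$ of

$$\sum_i\bigl[(t-\delta_i+a_iu_r)^+-(t-\delta_i)^+\bigr].$$

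This function of $t$ is piecewise linear with at most $2n$ breakpoints, among them all the $\delta_j$. After sorting the breakpoints, one pass computes all the required values. ■

The bound concerns the optimal value. An optimal schedule is then obtained from (4). By reversal of time, Theorem 2 also gives the optimal makespan when the jobs have release dates and no deadlines.

Next let $F$ be symmetric, and number the jobs so that $a_1\le\dots\le a_n$. Suppose that $d\in\mathcal R(B)$ has $d_i>d_j$ for some $i<j$, and exchange these two entries. Inequality (2) is unchanged if $S$ contains both indices or neither. If $S$ contains only $j$, its right-hand side does not decrease. If $S$ contains only $i$, it follows from the old inequality for $(S\setminus\{i\})\cup\{j\}$. By Theorem 1 the new vector lies in $\mathcal R(B)$.

Hence only the class $d_1\le\dots\le d_n$ has to be examined. In particular, under (1) the criterion $\sum C_i$ is minimized by a single linear program, namely (4) with the deadlines as variables. For arbitrary processing times this problem is NP-hard already on two machines [8].

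## 5 The solution region of Problem B when all jobs are identical

In this section $a_i=1$ for all $i$, so the processing times depend only on the machine. The nonpreemptive version of this model was studied by Dror [7]. Entries of a vector with index $j\le0$ are taken to be zero.

**Theorem 3** *Let $p_{ik}=b_k$. A vector with $d_1\le\dots\le d_n$ belongs to $\mathcal R(B)$ if and only if*

$$d_l+d_{l-1}+\dots+d_{l-r+1}\ge l\,u_r\qquad(1\le l\le n,\ 1\le r\le m). \tag{12}$$

**Proof:** Both conditions force $d$ to be positive. Among the sets $S$ with $l$ elements, $T_r(d,S)$ is smallest for $S=\{1,\dots,l\}$. For this set, (2) is (12). Now apply Theorem 1. ■

Define the vector $c$ by giving each entry in turn the smallest value that (12) allows:

$$c_l=\max_{1\le r\le m}\bigl(l\,u_r-c_{l-1}-\dots-c_{l-r+1}\bigr),\qquad l=1,\dots,n.$$

Recall that $F$ is *quasiconcave* if its value at a convex combination of points is at least the smallest of its values at those points.

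**Theorem 4** *Let $p_{ik}=b_k$. Then $c_1\le\dots\le c_n$ and $c\in\mathcal R(B)$. Every $d\in\mathcal R(B)$ with $d_1\le\dots\le d_n$ satisfies*

$$d_1+\dots+d_l\ge c_1+\dots+c_l\qquad(1\le l\le n). \tag{13}$$

*Consequently, every nondecreasing quasiconcave function $F$ attains its minimum over $\mathcal R(B)$ at a permutation of $c$.*

**Proof:** By construction, $c$ satisfies (12), and for each $l\ge1$ equality holds for some $r=r(l)$. Inequality (12) also holds trivially for $l=0$.

Let $1\le l<n$ and $r=r(l)$. Comparing the equality for $l$ with the inequalities for $l-1$ and $l+1$, we find

$$c_l-c_{l-r}\le u_r\le c_{l+1}-c_{l-r+1}.$$

Therefore $c_{l+1}-c_l\ge c_{l-r+1}-c_{l-r}$. Since $c_1=u_m>0$, induction shows that $c$ is nondecreasing. So $c\in\mathcal R(B)$ by Theorem 3.

Inequality (13) follows by induction on $l$. For $r=r(l)$, the last $r$ terms of its left-hand side add up to at least $lu_r=c_l+\dots+c_{l-r+1}$. The induction hypothesis applies to the remaining terms.

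We now use a standard fact on weak majorization [13, Chapters 4 and 5]: if two vectors sorted in nondecreasing order satisfy (13), then $d$ is componentwise at least some convex combination of permutations of $c$. The jobs are identical, so $\mathcal R(B)$ is invariant under permutations. Hence every vector of $\mathcal R(B)$ is at least such a combination, and all permutations of $c$ lie in $\mathcal R(B)$. The last assertion follows because $F$ is nondecreasing and quasiconcave. ■

For $F=\sum\omega_iC_i$ with $\omega_i\ge0$, the best permutation assigns $c_1,c_2,\dots$ to the jobs in order of nonincreasing weight. The optimal completion times are thus found in $O(nm+n\log n)$ operations. The same order is optimal for $\sum\omega_i\varphi(C_i)$ with any nondecreasing concave function $\varphi$. For unit processing times $c_l=m\lceil l/m\rceil$, and we recover the completion times of the schedule in [3, Section 4].

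## 6 Concluding Remarks

Our results are related to earlier work as follows.

- The equivalences in [3, 4] concern unit operations and one parallel-machine problem. Theorem 1 covers all positive matrices of rank one and uses one parallel-machine problem for each distinct value of $b_k$. It does not address preemptions restricted to integer times, which are the subject of [4].

- The linear programs of [5, 11] apply to arbitrary processing times but have up to $n^2m$ variables. Under (1), Theorem 1 eliminates these variables and leaves conditions on the deadlines alone.

- Inequalities of the form (2) also define the wide partitions of Chow et al. [6], which concern 0/1 matrices with nested rows. For those matrices, Aharoni et al. [1] show that an integral dual obstruction yields a violated inequality of this form. The proof of Theorem 1 has to deal with real dual solutions and with unequal job sizes and machine speeds.

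- Two tools in Section 3 are borrowed. Projection onto a cone is the method of isotonic regression [2]. The first plan written down in the proof of Lemma 3 is the lower Fréchet–Hoeffding bound for distributions with given marginals, and comparing such distributions on rectangles is classical [14].

Two questions remain. One is to construct the schedule in Theorem 1 by a direct combinatorial rule. The other is whether, for integer $a_i$, $b_k$ and $d_i$, the same conditions guarantee a schedule with preemptions at integer times only.
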